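# Predetermined Long Steps Cannot Match Momentum, Even on Analytic Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex quadratics, gradient descent with Chebyshev stepsizes converges at the optimal $O(1/T^2)$ rate. On general smooth convex functions, predetermined stepsizes cannot beat the silver rate of about $1/T^{1.2716}$, but the known hard instances have discontinuous Hessians. We show that bounding every higher derivative does not restore the quadratic rate. There is an absolute constant $c>0$ such that, for large $T$, any $T$ predetermined nonnegative stepsizes leave every iterate with objective gap at least $1/T^{2-c}$ on some $1$-smooth, real-analytic convex function, started within distance one of a minimizer. This function, whose dimension grows with $T$, has $\|\nabla^k f\|\le k!/T$ for all $k\ge3$. Extra smoothness still helps: given a bound on the fourth derivative, we construct predetermined stepsizes with an $O(1/T^{1.56})$ rate.

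## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be convex with a minimizer $x_\star$. We study gradient descent,
$$x_{t+1}=x_t-h_t\nabla f(x_t),\qquad t=0,\dots,T-1,$$
normalized so that $\nabla f$ is $1$-Lipschitz and $\|x_0-x_\star\|\le1$. The stepsizes $h_t\ge0$ are *predetermined*: they may depend on $T$ and on the function class, but not on $f$ or $d$.

With *constant stepsizes*, the worst-case objective gap is of order $1/T$. Grimmer [2] improved the constant using periodic long steps. Grimmer, Shu and Wang [1] then proved an $O(1/T^{1.0564})$ best-iterate rate and left open whether stepsizes alone can reach the $O(1/T^2)$ rate of momentum [9]. Altschuler and Parrilo [3] obtained the silver exponent $\log_2(1+\sqrt2)\approx1.2716$, and a series of lower bounds [4, 5, 6, 7] has shown it to be optimal.

On *quadratics*, by contrast, Chebyshev stepsizes do match momentum [8]. The lower bounds above rely on objectives such as chains of Huber functions, whose curvature switches on and off abruptly. This leaves open whether gradient descent is slower than momentum only because of such kinks. Write $\|\nabla^kf\|$ for the supremum of $|\nabla^kf(x)[v,\dots,v]|$ over all $x$ and all unit $v$. Our main result is that the gap persists without kinks.

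**Theorem 1.1.** *There are absolute constants $\varepsilon_0,C_0>0$ with $C_0\varepsilon_0\le1$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0(\varepsilon)$. For every $h\in[0,\infty)^T$, there are a dimension $d$, a real-analytic convex $f\colon\mathbb R^d\to\mathbb R$, and a point $x_0$ with*
$$\|x_0-x_\star\|\le1,\qquad\|\nabla^2f\|\le1,\qquad\|\nabla^kf\|\le k!\,T^{-2+C_0\varepsilon}\quad(k\ge3),$$
*for which*
$$\min_{t\le T}f(x_t)-f(x_\star)\ge T^{-2+\varepsilon}.$$

The silver lower bound itself is false for such smooth functions.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for every $T\ge1$, some $h\in[0,\infty)^T$ guarantees*
$$f(x_T)-f(x_\star)\le C/T^{1.56}$$
*for every convex $C^4$ function with $\|\nabla^2f\|\le1$ and $\|\nabla^4f\|\le1$, whenever $\|x_0-x_\star\|\le1$.*

By rescaling, known bounds $L$, $M$, $D$ on these three quantities give the rate $C(LD^2+MD^4)/T^{1.56}$. So on the analytic class $\|\nabla^kf\|\le k!$, the optimal exponent lies in $[1.56,\,2-\varepsilon_0]$. Our $\varepsilon_0$ is very small, and we do not determine the exact exponent. Theorem 1.1 does not cover negative, random or adaptive stepsizes. The last two are known to beat the silver rate [16].

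In related work, Ma and Chen [4] introduced hard instances that move to a new coordinate at selected long steps. Jung, Cho and Yun [5] built these from two-variable pieces, and Ye and Liu [6] added a bend to the trajectory. Our short stages follow this design. Those constructions need pieces that vanish on open sets, which no nonzero analytic function does. We instead erase each used coordinate exactly and let a symmetry keep it at zero. We cross long runs of small steps with a cascade of increasingly fast variables, an idea inspired by Tao's blowup construction [17].

Stable orderings of Chebyshev steps go back to [11] and were developed in [10]. He and Jiang [12] protect long steps with nested copies of a schedule. They and [13] use adaptive steps to accelerate nonconvex optimization under a Lipschitz Hessian. Theorem 1.2 combines nested blocks of this general kind with a version of the concatenation rules of [14, 15].

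Section 2 states our main technical lemma, which turns a division of the stepsizes into stages into a hard analytic objective. Section 3 deduces Theorem 1.1, and Section 4 proves the lemma. Section 5 proves Theorem 1.2. Two calculations are deferred to Appendix A.

## 2 Stages and Their Gains

Fix positive steps $h_0,\dots,h_{n-1}$, let $\tau_t=\sum_{j<t}h_j$, and let $S\ge\tau_n$. A *stage* consists of indices $a\le b<n$ and a *resolution* $\ell>0$ with
$$h_b\ge\ell/2,\qquad h_t\le\max\{\ell,(\tau_b-\tau_t)/100\}\quad(a\le t<b).\tag{2.1}$$
Step $b$ is its *checkpoint*. We associate with the stage the numbers
$$\mu=h_b,\qquad s=\tau_b-\tau_a,\qquad\tilde s=s+\ell/100,\qquad\rho=(s+\mu)/\ell.$$

A *staging* is a list of stages $i=1,\dots,m$ with $a_1=0$, $a_{i+1}=b_i+1$, and
$$\ell_i^2/(4\mu_i)\le\ell_{i+1}\le\ell_i.\tag{2.2}$$
Set $\ell_{m+1}=\ell_m$ and $\rho_{m+1}=\Sigma:=S/\ell_m$, and assume $\Sigma\ge2$.

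**Lemma 2.1.** *There is an absolute constant $K_0$ with the following property. Given a staging, let $\chi(\rho)=\min\{\rho^{1/4}/400,\ K_0\log(2\rho)\}$ and*
$$G_i=\frac{0.49\,\mu_i}{\sqrt{\tilde s_i(\tilde s_i+\mu_i)}}\,e^{-\chi(\rho_i)-\chi(\rho_{i+1})},\qquad r_i=G_1\cdots G_i,\qquad r_{\min}=\min\{1,r_1,\dots,r_m\}.$$
*Then there are a real-analytic convex $F\ge F(0)=0$ and a starting point of norm at most $3/4$ such that*
$$\|\nabla^kF\|\le k!\,\frac{(\Sigma/r_{\min})^{K_0}}{\ell_m}\quad(k\ge2),\qquad F(x_t)\ge\frac{r_m^2}{K_0S}\quad(b_m<t\le n).$$

Thus stage $i$ passes a displacement to a fresh coordinate and multiplies it by at least the *gain* $G_i$.

## 3 Lower Bound Analysis

Besides Lemma 2.1, we need two lemmas. The first describes any schedule that is nearly optimal on one fixed quadratic. The second finds a resolution at which such a schedule has a large total gain. In this section, $c$ and $C$ are positive absolute constants, $\varepsilon$ is small, $T\ge T_0(\varepsilon)$, and $S=T^{2+\varepsilon}$.

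**Lemma 3.1.** *There are a quadratic $q\ge q(0)=0$ with $\|\nabla^2q\|\le1$ and a starting point of norm $1/2$ with the following property. If $t\le T$ positive steps reach $q(x_t)\le T^{-2+\varepsilon}$, then $\tau_t\le S$, and $u(\lambda)=\sum_{j<t}\log(1+h_j\lambda)$ satisfies*
$$u(\lambda)\le T^{1+\varepsilon}\sqrt\lambda\quad(\lambda\ge1/S),\qquad u(\lambda)\ge T^{1-\varepsilon}\sqrt\lambda\quad(T^{-2+4\varepsilon}\le\lambda\le T^{-1}).$$

*Proof.* Let $Z=\log(1+T^3)$. Gaussian quadrature for the probability measure $d\xi/(Z(\xi+T^{-3}))$ on $[0,1]$ gives nodes $\xi_j$ and weights $w_j$ that are exact to degree $2T+1$. Take $q(x)=\frac12\sum_j\xi_jx_j^2$, started at $(\sqrt{w_j}/2)_j$.

Put $\delta=8ZT^{-2+\varepsilon}$ and $W(\xi)=\delta^{-1}\xi\prod_{j<t}(1-h_j\xi)^2$. The hypothesis says that $\int_0^1W(\xi)/(\xi+T^{-3})\,d\xi\le1$. The function $k_\lambda(\xi)=\sqrt\lambda/(\pi\sqrt\xi(\xi+\lambda))$ is a probability density on $(0,\infty)$. The half-plane Poisson formula in the variable $\sqrt\xi$ gives
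$$U(\lambda):=2u(\lambda)+\log(\lambda/\delta)=\int_0^\infty k_\lambda\log W.$$
For $\lambda\ge T^{-3}$, the bound $\log^+W\le3W^{1/3}$ and Hölder's inequality give
$$\int_0^1k_\lambda\log^+W\le3\Big(\int_0^\infty k_\lambda^{3/2}(\xi+\lambda)^{1/2}d\xi\Big)^{2/3}=3(2/\pi)^{1/3}\le3.\tag{3.1}$$

For $\xi\ge\lambda$ we have $\log W(\xi)\le U(\xi)\le U(\lambda)+(2T+1)\log(\xi/\lambda)$. If $\lambda\le1/4$, then $k_\lambda$ has mass at most $1/3$ on $[1,\infty)$. Splitting the integral at $1$ therefore shows
$$U(\lambda)\le C(1+T\sqrt\lambda\log T)\qquad(\lambda\ge T^{-3}),\tag{3.2}$$
where the range $\lambda>1/4$ follows by comparison with $U(1/4)$. This proves the upper bound on $u$. Taking $\lambda=(T\log T)^{-2}$ and using $u(\lambda)\ge\log(\tau_t\lambda)$ gives $\tau_t\le C\sqrt\delta\,\lambda^{-3/2}\le S$.

For the lower bound, let $\lambda_0=e^4\delta\le\lambda$, so that $U(\lambda_0)\ge4$. The kernel $k_{\lambda_0}/\sqrt{\lambda_0}-k_\lambda/\sqrt\lambda$ is nonnegative. It is at most $k_{\lambda_0}/\sqrt{\lambda_0}$ and at most $\lambda\xi^{-5/2}$. By (3.1) and (3.2),
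$$\frac{U(\lambda_0)}{\sqrt{\lambda_0}}-\frac{U(\lambda)}{\sqrt\lambda}\le\frac3{\sqrt{\lambda_0}}+C\lambda T\log T.$$
Hence $U(\lambda)/\sqrt\lambda\ge cT^{1-\varepsilon/2}/\sqrt{\log T}$. The term $\log(\lambda/\delta)/\sqrt\lambda\le T^{1-2\varepsilon}\log T$ is negligible, so the claim follows. ∎

Define the score
$$\phi(x)=\begin{cases}-1.51x&\text{if }0<x<1,\\ \log x-1.1/x-0.04-0.01x^{1/4}&\text{if }x\ge1.\end{cases}$$

**Lemma 3.2.** *Under the hypothesis of Lemma 3.1, some $\ell\in[T^{2-C\varepsilon},T^2]$ has $\sum_{j<t}\phi(h_j/\ell)\ge T^\varepsilon$.*

*Proof.* We have $|\phi(x)|\le C\min\{x,x^{1/4}\}$ and
$$\int_0^\infty\phi(x)x^{-3/2}dx=-3.02+4-\tfrac{2.2}3-0.08-0.04>0.12.$$
Fix an absolute $\kappa\in(0,1/4)$ with $\int_0^\infty|\phi(x)|x^{-3/2}(e^{\kappa|\log x|}-1)\,dx\le0.02$. Let $\ell_0=T^{2-(6+3/\kappa)\varepsilon}$ and $w(\ell)=e^{-\kappa|\log(\ell/\ell_0)|}$. For any $h>0$, substituting $x=h/\ell$ gives
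$$\int_0^\infty\phi(h/\ell)\sqrt\ell\,w(\ell)\frac{d\ell}\ell\ge0.1\sqrt h\,w(h)\ge c\sqrt{\ell_0}\log(1+h/\ell_0).$$
Sum this over the steps. By Lemma 3.1, the function $I(\ell)=\sqrt\ell\sum_j\phi(h_j/\ell)$ satisfies $\int Iw\,d\ell/\ell\ge cT^{1-\varepsilon}$.

Also $I\le T^{1+\varepsilon}$ everywhere, because $\phi(x)\le\log(1+x)$ and $I(\ell)\le0$ for $\ell>S$. So the range $|\log(\ell/\ell_0)|>(3\varepsilon/\kappa)\log T$ contributes at most $CT^{1-2\varepsilon}$. Some $\ell$ outside that range must have $I(\ell)\ge cT^{1-\varepsilon}$. Since this $\ell$ is at most $T^{2-6\varepsilon}$, the claim follows. ∎

*Proof of Theorem 1.1.* Discard zero steps, which only repeat iterates. If $q(x_t)>T^{-2+\varepsilon}$ for every $t$, take $f=q$. Otherwise, let $t_1$ and $n$ be the first and last indices where this fails. Then $\tau_n\le S$. Apply Lemma 3.2 at $t_1$ to obtain $\ell$, and put $\Sigma=S/\ell\le T^{C\varepsilon}$.

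Make each step $h_j\ge\ell$ with $j<t_1$ a checkpoint of resolution $\ell$. This is a staging. Measure $s$ and $\mu$ in units of $\ell$, so that $\mu\ge1$. Concavity of the logarithm gives
$$\log\tilde s+\tilde s/\mu\le1.5\tilde s-1-\log(1.5-1/\mu)\le1.5\tilde s-1-\log1.5+(\log3)/\mu.$$
Consequently,
$$2\log\frac{0.49\mu}{\sqrt{\tilde s(\tilde s+\mu)}}\ge\log\mu-1.5s-1.1/\mu-0.04.$$
Moreover, $4\chi(\rho)\le0.01(\mu^{1/4}+s)$. Returning to the original units, let $Y_i=\phi(\mu_i/\ell)-1.51s_i/\ell$. For $p\le k$ we obtain
$$2\sum_{p<i\le k}\log G_i\ge\sum_{p<i\le k}Y_i-C\log\Sigma.\tag{3.3}$$
The $Y_i$ sum to at least $T^\varepsilon$, and $Y_1\le\log\Sigma$. Choose $p\ge1$ minimizing $Y_1+\dots+Y_p$. Then every sum on the right of (3.3) is nonnegative, and the last is at least $T^\varepsilon-\log\Sigma$.

Next we replace stages $1,\dots,p$ by stages with small total loss, working backward from checkpoint $b_p$ with resolution $\ell$. Given a checkpoint $b$ with resolution $\ell'$, find the last $t<b$ with $h_t>\max\{\ell',(\tau_b-\tau_t)/100\}$. If there is none, the stage starts at $0$. Otherwise, make $t$ the preceding checkpoint, with resolution $\ell''=2\sqrt{h_t\ell'}$. Conditions (2.1) and (2.2) hold.

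The ratios $\gamma=\ell''/\ell'$ are at least $2$, and their product is at most $2\Sigma$. The later of the two stages has $s/\ell'\le25\gamma^2$, and the earlier has $\mu/\ell''=\gamma/4$. The first stage's $s$ and the last stage's $\mu$ are at most $S$. Hence $\sum\log(4\rho_i)\le C\log\Sigma$ over the new stages. Since every stage satisfies $\log G_i\ge-C\log(4\rho_i)-C\log(4\rho_{i+1})$, the resulting staging has
$$r_{\min}\ge\Sigma^{-C},\qquad r_m\ge\Sigma^{-C}e^{T^\varepsilon/2}.$$

Lemma 2.1 now gives $F$ with $\|\nabla^kF\|\le k!\,T^{-2+C\varepsilon}$ for $k\ge2$, and with $F(x_t)\ge1$ for $t_1\le t\le n$. At all other times, $q(x_t)>T^{-2+\varepsilon}$. Take $f=q+F$ on disjoint sets of variables. ∎

## 4 Proof of Lemma 2.1 and Construction of Hard Objectives

The objective $F$ is a sum of convex terms in at most three variables each. We prescribe ranges for the terms' derivatives at each iteration, and tune their parameters so that used coordinates land exactly on zero. Brouwer's theorem then makes the prescribed and true derivatives agree.

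Fix a large absolute constant $B$, and put $\theta=B^{-2}$ and $\zeta=\theta^3$. Constants in $O(\cdot)$ are absolute, while $K$ denotes constants depending only on $B$. Finally, fix $\eta>0$ so small that $K\eta\le\zeta^2$ for each such $K$ below.

### 4.1 Preliminary Definitions

We use four kinds of smooth convex *profiles*. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[1+\zeta,\infty)$. With $\Psi(u)=\int_0^u\psi$, set
$$\Gamma(u,v)=\tfrac12\big(\Psi(u+v)+\Psi(u-v)\big),\qquad\Phi_0(u,v)=\psi(u-v)+\psi(-u-v).$$
For $\frac1{200B}\le\alpha\le\frac12$ and $\frac1{200B}\le\beta\le1$, set
$$p=\alpha|u|-v-\alpha\beta/2,\qquad D=0.99(1-\alpha)\beta\theta-(1-\alpha)(|u|-\beta)-v.$$
Note that $p-D$ is $|u|$ minus a constant. Let $\Phi_{\alpha,\beta}$ be the convolution of $\max\{0,p-D,p\}$ with a fixed smooth radial probability density supported in the ball of radius $\zeta$. It vanishes near the set $\{|u|\le4\theta,\ v\ge-\zeta\}$.

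All profiles vanish near the origin. The profiles $\Phi_0$ and $\Phi_{\alpha,\beta}$ are even in $u$, and $\Gamma$ is even in $v$.

**Lemma 4.1.** *There are $d_0$, $C_1$ and $\Omega_0$, depending only on $B$ and $\eta$, such that the following holds for $\Omega\ge\Omega_0$. Every profile $\Phi$ has a real-analytic convex approximation $\tilde\Phi\ge\tilde\Phi(0)=0$, even in the same variables, with*
$$\|\nabla^2(\tilde\Phi-\Phi)(\xi)\|\le\eta^2\|\xi\|^4\quad(\|\xi\|\le5),\qquad\|\nabla^k\tilde\Phi\|\le C_1k!\,\Omega^{d_0-k}\quad(k\ge2).$$

The proof is in Appendix A.1. Integrating the first bound gives $\|\nabla(\tilde\Phi-\Phi)(\xi)\|\le\eta^2\|\xi\|^5$ for $\|\xi\|\le5$. The value of $\Omega$ depends only on the staging and is specified in Section 4.6.

### 4.2 Construction of the Terms

Call a stage *short* if $s\le B\ell$, and *long* otherwise. Each stage has its own coordinates, and each coordinate $x$ is assigned a *size* $\bar x>0$.

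A short stage has one coordinate $y$, its *main input*.

For a long stage, let $s_j=2^{-j}s$ and choose $J\ge1$ with $100\ell\le s_J<200\ell$. Its coordinates are $y$, $w$, and the *timers* $z_0,\dots,z_J$. Its main input is $z_0$, and $w$ is a second input with $\bar w=\zeta^{2J+3}\bar z_0$.

The main input of stage $1$ has size $1/2$. Each input of stage $1$ starts at its size, and all other coordinates start at zero. The parameters $R$, $R'$, $R_j$, $\lambda_w$ and $\lambda_y$ below are tuned in Section 4.4.

**Links and gates.** A long stage has the *links*
$$\frac{\zeta R_j^2}{s_j}\,\tilde\psi\Big(\frac{z_j-z_{j+1}}{R_j}\Big),\qquad0\le j<J,$$
where $R_0=\bar z_0/3$ and $\bar z_j=R_j$ for $j\ge1$. It also has three *gates*
$$\lambda(\zeta R_J)^2\,\tilde\Gamma\Big(\frac{z_J}{\hat R},\frac v{\zeta R_J}\Big).$$
Each gate has a reference size $\bar v$. The *transfer gate* has $(v,\bar v,\lambda,\hat R)=(w-y,\bar w,\zeta/\mu,R_J)$. The two *erasing gates* have $(w,\bar w,\lambda_w,R')$ and $(y,\bar y,\lambda_y,R')$.

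**Outputs.** Let $\alpha=\tilde s/(2\tilde s+\mu)$ if $\rho\le B$, and $\alpha=1/2$ otherwise. For each of the $o\in\{1,2\}$ inputs $y'$ of the next stage, stage $i$ has the *output term*
$$\kappa R^2\,\tilde\Phi(y/R,\ cy'/R),\qquad\text{and we set}\qquad\bar y'=c\kappa\mu R.$$
In a short stage, $\Phi=\Phi_{\alpha,\beta}$ with $\beta=\alpha\mu/(s+\alpha\mu)$, and $\kappa=1/(o(s+\alpha\mu))$. Here $\alpha\ge1/(2+100B)$ and $\beta\ge1/(5B)$. In a long stage, $\Phi=\Phi_0$ and $\kappa=\zeta/\mu$.

For the next main input, take
$$c^2=0.98\,\alpha(1-\alpha)\min\{1,B/\rho_{i+1}\}.$$
For a second input, multiply this $c$ by $\zeta^{2J'+3}$, where $J'$ is the next stage's value of $J$.

**The final term.** Stage $m+1$ has $a=b_m+1$, $b=n$, and one main input $z$. Its only term is $\zeta R_0^2S^{-1}\tilde\psi(z/R_0)$, where $R_0=\bar z/3$.

### 4.3 Prescribed Forces

The *force* of a term is the gradient of its approximate profile. For gates only, we rescale the second component and call $(\partial_1\tilde\Gamma,\ \zeta R_J\,\partial_2\tilde\Gamma/\bar v)$ the force.

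For a term $e$ in a stage ending at $b$, let $\sigma_t=\tau_b-\tau_t$. We call $e$ *dormant* at time $t$ if $\sigma_t>\sigma_e$, and define
$$\omega_e(t)=\big(1+(\sigma_t-\sigma_e)_+/\ell_e\big)^{-1/2},$$
using the following table.

| Term | $\sigma_e$ | $\ell_e$ | Called *on* when |
|---|---|---|---|
| short output | $s$ | $\ell$ | $t=b$ |
| link $j$ | $s_j$ | $s_j$ | $\sigma_t\le0.9s_j$ |
| transfer gate | $s_J$ | $\ell$ | $\sigma_t\le0.9s_J$ |
| erasing gate | $\theta^2\ell$ | $\ell$ | $t=b$ |
| long output | $\theta\ell$ | $\ell$ | $t=b$ |
| final term | $\tau_n-\tau_a$ | $S$ | not dormant |

A dormant term is *allowed* any force of norm at most $\eta\,\omega_e(t)^4$. At the other times $t\le b$, the allowed forces are as follows.

- **Link or final term:** $[-\eta,1+\eta]$, narrowed to $[1-\eta,1+\eta]$ when on.
- **Gate:** $[-4,4]\times[-\eta,1.1]$, narrowed to $[-4,4]\times[0.9,1.1]$ when on.
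- **Long output:** within $\eta$ of the segment from $0$ to $(1,-1)$, and within $\eta$ of $(1,-1)$ when on.
- **Short output:** within $\eta$ of the segment from $(1,0)$ to $(\alpha,-1)$. It must be within $\eta$ of $(1,0)$ when $\sigma_t>\theta\mu$, and within $\eta$ of $(\alpha,-1)$ when on.

For $b_i<t\le b_{i+1}$, an output of stage $i$ is allowed the forces $\{0\}\times[-\eta/\rho_{i+1},\eta/\rho_{i+1}]$. Beyond these time ranges, a term is *retired* and contributes nothing. We follow the timers of stage $i$ only up to time $b_i$, and all other coordinates up to time $n$.

Choose an allowed force for every term and time. Once the parameters are set, the chain rule converts these forces into values of $\partial_xe$. The *displacement* of $x$ by $e$ at time $t$ is $-\sum_{j<t}h_j\partial_xe$, with the $j$th summand computed from the force at time $j$. Adding all displacements to the starting point gives the *prescribed trajectory*.

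Always $\sigma_e\le K\ell_e$. Since $\omega_e$ increases with time, comparison with an integral gives
$$\sum_{j<t,\ j\text{ dormant}}h_j\,\eta\,\omega_e(j)^4\le K\eta\,\ell_e\,\omega_e(t)^2.\tag{4.1}$$

### 4.4 Tuning the Parameters

We proceed through the stages in order and check two properties along the prescribed trajectory.

- **(a)** A term that is neither dormant nor retired has an allowed true force.
- **(b)** The exact profile of a dormant term vanishes near its arguments.

The *inflow* of an input $x$ is its displacement by the output term feeding it. In stage $1$, it is the constant $\bar x$. We claim that
$$|\text{inflow}|\le3\theta\bar x\quad(t<a),\qquad\text{inflow}\in[1-\theta,1+3\theta]\,\bar x\quad(a\le t\le b+1).\tag{4.2}$$
Indeed, let $\mu_-$ be the length of the preceding checkpoint. A unit force moves $x$ at speed $\bar x/\mu_-$. Before that checkpoint, the second force component exceeds $\eta$ in magnitude for a total time of at most $2\theta\mu_-$. The other earlier steps contribute at most $K\eta\bar x$. The checkpoint contributes $(1\pm\eta)\bar x$, and later steps contribute at most $2\eta\bar x$.

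**Short stages.** Choose $R$ so that $y_{b+1}=0$. The stage's outputs remove from $y$ a total of $R$ times a number in $[1-\theta/\alpha-K\eta,\ 1+K\eta]$. Hence $0.999\bar y\le R\le2\bar y$.

Let $(u_t,v_t)$ be the arguments of either output, with $a\le t\le b$. We sum backward from $y_{b+1}=0$ for $u_t$, and forward for $v_t$. Up to errors of $K\eta$,
$$u_b=\beta,\qquad\beta+\frac{\alpha\sigma_t}{s+\alpha\mu}\le u_t\le1,\qquad0\le v_t\le c^2\kappa\theta\mu\le0.98(1-\alpha)\beta\theta.$$
These errors include the action of the next stage's terms, which are dormant and are bounded by (4.3) below.

It follows that $p\ge\alpha\beta/4$ throughout, that $D\le-\beta\theta/300$ when $\sigma_t>\theta\mu$, and that $D\ge\beta\theta/300$ at $t=b$. All three margins are much larger than $\zeta$, which proves (a). For $t<a$ we have $|u_t|\le4\theta$ and $|v_t|\le K\eta$, which proves (b).

**Long stages: the timers.** Let $F_j(\sigma)$ be the displacement of $z_{j+1}$ by link $j$, interpolated linearly as a function of the remaining time $\sigma$. By (2.1), a step beginning at $\sigma_t>0.9s_j$ ends above $0.89s_j$. So $F_j$ grows at rate $(1\pm\eta)\zeta R_j/s_j$ once $\sigma\le0.89s_j$. Before that, it is nondecreasing in time up to an error of $K\eta R_j$. Define
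$$R_{j+1}=F_j(0.97s_{j+1})\in[0.4,0.52]\,\zeta R_j,\qquad R'=F_{J-1}(\theta^2\ell/2).$$
Then $F_j/R_{j+1}$ lies in $[-K\eta,3]$. It is at most $0.98$ for $\sigma\ge s_{j+1}$ and at least $1.05$ for $\sigma\le0.9s_{j+1}$.

**Long stages: erasing $w$ and $y$.** Let $Y(\sigma)$ be the interpolated displacement of $y$ by the transfer gate. Its rate of growth lies in $[0.9,1.1]\zeta\bar w/\mu$ for $\sigma\le0.89s_J$. Define
$$\bar y=Y(0)\in[0.7,1.2]\,\zeta\bar ws_J/\mu,\qquad R=Y(\theta\ell/2).$$

Choose $\lambda_w$ and $\lambda_y$ so that $w_{b+1}=y_{b+1}=0$. Without the erasing gates, these values would be $(1+O(\theta))\bar w$ and $(1+O(\zeta))\bar y+(1\pm0.1)\zeta\bar w$. Each erasing gate removes $\lambda\bar v$ times a number that is at least $0.89\mu$. Hence $0<\lambda_w,\lambda_y\le4/\ell$. For $t\le b$ this gives
$$z_J=F_{J-1}(\sigma_t)+O(\zeta)R_J,\qquad y=Y(\sigma_t)+O(\theta^2)\bar y.$$
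Also $w=(1+O(\theta))\bar w$ for $a\le t\le b$, and $w=O(\theta)\bar w$ for $t<a$.

**Long stages: checking (a) and (b).** The argument of link $0$ is $O(\theta)$ before time $a$, and $3+O(\theta)$ afterward. For $j\ge1$, the argument of link $j$ is $F_{j-1}/R_j+O(\zeta)$. This proves both properties for links. The final term behaves like link $0$.

For gates, $|v|\le2\bar v\le2\bar w$, and our choice of $\bar w$ gives $2\bar w/(\zeta R_J)\le\zeta2^{-J}$. So their second arguments are at most $\zeta$ in magnitude. The transfer gate's first argument behaves like a link's argument. An erasing gate's first argument is at most $1-\theta^2/2000$ when dormant and at least $1+\theta^2/2000$ at $t=b$. This gives (b).

By evenness, a gate's second force component is $v/\bar v$ times an average of $\partial_{22}\tilde\Gamma$. The average is over the segment joining its arguments to their projection on the first axis. Now $\partial_{22}\Gamma$ is an average of two values of $\psi'$, and $v/\bar v=1+O(\theta)$ whenever the gate is not dormant. This gives (a).

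For long outputs, $|y|/R\le1-\theta/1000$ when dormant, and $y/R\ge1+\theta/1000$ at $t=b$. Their second arguments are $O(\zeta)$. Both properties follow.

**After the checkpoint.** For $b_i<t\le b_{i+1}$, an output has arguments $(0,v)$ with $0\le v\le\min\{2,K/\rho_{i+1}\}$. Its exact profile vanishes there. Its first force component is exactly zero by evenness, and its second is at most $\eta^2v^5\le\eta/\rho_{i+1}$ in magnitude. So (a) holds at these times too.

Each parameter above is a continuous function of the chosen forces and of earlier parameters, and its bounds did not use (a) or (b). Those bounds show that a unit force of any term $e$ moves any of its coordinates $x$ at speed at most $K\bar x/\ell_e$. With (4.1), for $t$ up to the end $b$ of the stage of $e$,
$$|\text{displacement of }x\text{ by }e|\le\begin{cases}K\eta\,\bar x\,\omega_e(t)^2&\text{if }e\text{ is dormant},\\K\bar x&\text{otherwise}.\end{cases}\tag{4.3}$$

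### 4.5 Bounding the Dormant Terms

We claim that the arguments $\xi$ of a dormant term $e$ satisfy $\|\xi\|\le K\omega_e(t)$. By (b) and Lemma 4.1, its true force is then at most $K\eta^2\omega_e(t)^4$, which is allowed.

Each coordinate $x$ enters $\xi$ with coefficient at most $K/\bar x$ and occurs in at most four terms. So it suffices to bound the contribution of each term $e'$ that shares a coordinate $x$ with $e$.

**Case 1: $e'$ is in the same stage.** Then $\ell_e$ and $\ell_{e'}$ agree up to a factor $K$, so $\omega_{e'}\le K\omega_e$. Apply (4.3).

**Case 2: $e$ is in stage $i$ and $e'$ is in stage $i+1$.** Then $e'$ stops being dormant later than $e$ does, and $\ell_{e'}\le(1+\rho_{i+1})\ell_e$. So $\omega_{e'}\le\sqrt{1+\rho_{i+1}}\,\omega_e$. The coefficient of $x$ is $c/R\le K/(\rho_{i+1}\bar x)$, which compensates for this factor.

**Case 3: $e$ is in stage $i+1$ and $e'$ is in stage $i$.** Let $\sigma=(\tau_{a_{i+1}}-\tau_t)_+$. If $t\le b_i$, then $\sigma\ge\mu_i$. The term $e'$ moves $x$ at speed $\bar x/\mu_i$ per unit force. By (4.1) and (2.2), the square of the inflow divided by $\bar x$ is at most
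$$K\frac{\ell_i^2}{\mu_i^2}\cdot\frac{\ell_i}{\ell_i+\sigma-\mu_i}\le K\min\Big\{1,\frac{\ell_i^2}{\mu_i\sigma}\Big\}\le\frac K{1+\sigma/\ell_{i+1}}.$$
By (4.2), the last bound also holds for $t>b_i$.

This settles the case when $e$ is a short output, link $0$, or the final term. Otherwise $e$ is a gate and $x=w$. Then, in the notation of stage $i+1$, we have $(1+\sigma/\ell)^{-1/2}\le\sqrt{1+s/\ell}\,\omega_e$. The coefficient of $w$ is at most $2^{-J}/\bar w\le200\ell/(s\bar w)$, which again compensates.

### 4.6 Completing the Construction

Sending the chosen forces to the true forces along the prescribed trajectory maps a compact convex set continuously into itself. Take a fixed point, and let $F$ be the sum of the corresponding terms.

Gradient descent on $F$ agrees with the prescribed trajectory on all followed coordinates. By induction on $t$, we need only check that retired terms do not move those coordinates.

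- A retired link involves only timers that are no longer followed.
- A retired gate has $v=0$. By evenness, it moves neither $w$ nor $y$, whatever the value of $z_J$.
- A retired output has $y=0$, so by evenness it does not move $y$. Its other coordinate is either a timer that is no longer followed or is itself zero. In the latter case, the whole gradient vanishes.

For $b_m<t\le n$, the final term's argument is at least $2.5$. All terms are nonnegative, so $F(x_t)\ge\zeta\bar z^2/(9S)$.

Next we bound the ratio of the sizes of the main inputs of stages $i+1$ and $i$. If $\rho_i,\rho_{i+1}\le B$, it is at least
$$0.999\,\frac{\sqrt{0.98\alpha(1-\alpha)}\,\mu}{\tilde s+\alpha\mu}\ge\frac{0.49\mu}{\sqrt{\tilde s(\tilde s+\mu)}}.\tag{4.4}$$
Having $\rho_{i+1}>B$ costs a further factor of at most $\sqrt{\rho_{i+1}}$.

If $\rho_i>B$, then apart from that factor the ratio is at least $\rho_i^{-O(\log B)}$. For short stages, this follows from $\kappa\mu\ge1/(5B)$. For long stages, it follows from $2^J\le\rho_i$ and $R\ge\zeta\bar w/\rho_i$. The right side of (4.4) is at most $5\sqrt{\rho_i}$. For $B$ and $K_0$ large, all these losses are covered by $e^{-\chi(\rho_i)-\chi(\rho_{i+1})}$. So the ratio is always at least $G_i$, and $\bar z\ge r_m/2$.

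Finally, each term has the form $E\,\tilde\Phi(Ax)$ with $E\|A\|^2\le K/\ell_m$ and $\|A\|\le(\Sigma/r_{\min})^K$. These bounds hold for all allowed forces and do not depend on $\Omega$. So we may fix $\Omega=\Omega_0(\Sigma/r_{\min})^K$ in advance. The $k$th derivative of each term is then at most $KC_1k!\,\Omega^{d_0-2}/\ell_m$. There are $O(\Sigma\log\Sigma)$ terms. Since $B$ and $\eta$ are absolute constants, Lemma 2.1 follows. ∎

## 5 Accelerated Convergence Rate Analysis

We now prove Theorem 1.2. Notation in this section and in Appendix A.2 is independent of Section 4.

### 5.1 Defining the Building Blocks

Fix a large integer $N$, and let $R=N^2/4$ and $a_j=1/(4\sin^2(\pi j/N))$. Starting from the empty pattern $W_0$, define
$$W_{k+1}=[W_k,\ R^ka_1,\ W_k,\ R^ka_2,\ \dots,\ R^ka_{N-1},\ W_k].$$
The pattern $W_k$ is a palindrome with $N^k-1$ steps, and its sum $s_k$ is of order $R^k$.

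From now on, $C$ and $c$ may depend on $N$. The symbol $\Lambda$ denotes quantities $C2^{O(k)}\ge1$ in which the constant in the exponent is absolute. The next lemma is proved in Appendix A.2.

**Lemma 5.1.** *For some such $\Lambda$, the following holds for $k\ge1$ and $s=s_k$. Let $f$ be as in Theorem 1.2, and let $W_k$ take $x$ to $x'$, with gradients $g$ and $g'$. If $s^{3/2}\|g\|\le1/\Lambda$, then $Q:=\|g\|^2-\|g'\|^2\ge0$, and for all $y$,*
$$f(x)-f(x')\ge s\|g'\|^2-\Lambda sQ,$$
$$\|x'-y\|^2+2s(f(x')-f(y))+s^2\|g'\|^2\le\|x-y\|^2+\Lambda s^2Q.$$

A single step $s\le1$ satisfies the same conclusions with $\Lambda=0$ and no condition on $g$. This follows from the standard inequalities $\|g'\|\le\|g\|$ and $f(x)-f(x')\ge\frac s2(\|g\|^2+\|g'\|^2)$.

### 5.2 Building the Stepsize Sequence

Say that $x'$ is *$H$-good from $x$* if, for all $y$,
$$\|x'-y\|^2+2H(f(x')-f(y))+H^2\|\nabla f(x')\|^2\le\|x-y\|^2.\tag{5.1}$$
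Potentials of this form appear in [18]. The next lemma is a version of the joins of [14, 15] that uses only convexity.

**Lemma 5.2.** *Write $g_i=\nabla f(x_i)$. Let $x_2=x_1-\mu g_1$, and let $x_3$ be $t$-good from $x_2$.*

1. *If $t\le\mu$, then $t\|g_3\|\le\mu\|g_1\|$.*
2. *If $\mu=5H/42$, $t=H/6$, and $x_1$ is $5H/7$-good from $x_0$, then $x_3$ is $H$-good from $x_0$.*

*Proof.* Let $\delta=f(x_1)-f(x_3)\le\langle g_1,x_1-x_3\rangle$. Adding (5.1) at $y=x_1$ and at $y=x_3$ gives
$$t^2\|g_3\|^2\le\mu^2\|g_1\|^2+(t-\mu)\delta.\tag{5.2}$$
This proves the first claim when $\delta\ge0$. When $\delta<0$, it follows from (5.1) at $y=x_1$ alone.

For the second claim, add the two instances of (5.1) at $y$, the inequality
$$\|x_2-y\|^2\le\|x_1-y\|^2-2\mu(f(x_1)-f(y))+\mu^2\|g_1\|^2,$$
and $35$ times (5.2). ∎

*Proof of Theorem 1.2.* Fix $H_0\ge1$, and evaluate $\Lambda$ at the largest $k$ with $s_k\le H_0$. For a large enough absolute $N$, every $\Lambda$ below is at most $CH_0^{0.001}$. We define schedules $\mathcal S(r,H)$ with sum $H$ recursively.

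- If $r^2H>1$, let $\mathcal S(r,H)=[\mathcal S(r,5H/7),\ 5H/42,\ \mathcal S(r/6,H/6)]$.
- If $r^2H\le1$, the schedule is a *leaf*. When its steps so far sum to $t<H$, append the largest nonempty $W_k$ with $s_k\le\min\{t/(3\Lambda),H-t\}$. If there is none, append the single step $\min\{1,H-t\}$.

Call $x$ *$(r,H)$-controlled* if $t\|\nabla f(x')\|\le r$ whenever $t\le5H/7$ and $x'$ is $t$-good from $x$. We claim that $\mathcal S(r,H)$ takes such a point to an $H$-good point.

In the recursive case, the first half ends at a $5H/7$-good point by induction. Its gradient is therefore at most $7r/(5H)$. By Lemma 5.2(1), the middle step lands at an $(r/6,H/6)$-controlled point. Induction and Lemma 5.2(2) finish this case.

In a leaf, we show by induction that the point reached after each piece is $t$-good, and that these points have nonincreasing gradient norms. Control gives $t\|g\|\le r$ up to $t=5H/7$. Each piece after the first at most doubles $t$, so $t\|g\|\le3r$ whenever a block $W_k$ begins. Hence $s^{3/2}\|g\|\le r\sqrt H/\Lambda\le1/\Lambda$, and Lemma 5.1 applies. Passing from $t$ to $t+s$ changes the left side of (5.1) by at most $(\Lambda s^2+2\Lambda st-t^2)Q\le0$. Single steps are handled in the same way with $\Lambda=0$. This proves the claim.

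Taking $y=x_\star$ in (5.1) shows that $x_0$ is $(1,H_0)$-controlled. It also shows that $\mathcal S(1,H_0)$ ends with gap at most $1/(2H_0)$.

It remains to count steps. Every leaf has $1/216\le r^2H\le1$ and $r\le1$. Each of its pieces has sum at least $c\min\{t/\Lambda,H-t\}$, so it has at most $C\Lambda\log(2+H)$ pieces. Since $N^k=2^kR^{k/2}$, a leaf has at most $\Lambda\sqrt H\le\Lambda r^{0.28}H^{0.64}$ steps.

Because $(5/7)^{0.64}+6^{-0.92}<1$, the recursion does not increase the total of $r^{0.28}H^{0.64}$. So $\mathcal S(1,H_0)$ has at most $CH_0^{0.641}$ steps. Take $H_0=(T/C)^{1/0.641}$, pad with zero steps, and note that $1/0.641>1.56$. For $T<C$, zero steps suffice. ∎

## A Deferred Proofs and Calculations

### A.1 Proof of Lemma 4.1

The profiles are bounded in $C^7$ on the ball of radius $15$. So for any $\gamma>0$, there is a finite list of polynomials such that each profile $\Phi$ is within $\gamma$ of one of them, say $P_0$, in $C^6$ on that ball. Delete the terms of $P_0$ of degree at most five. Since $\Phi$ vanishes near $0$, Taylor's theorem gives $\|\nabla^2(P_0-\Phi)(\xi)\|\le\gamma\|\xi\|^4$ on the ball. Let
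$$P=P_0+\gamma\|\xi\|^6+(\|\xi\|/10)^{d_0}.$$
The second term ensures convexity on the ball. For $d_0$ large and even, the third ensures convexity outside it. For $\gamma$ small and $d_0$ large, we also have $\|\nabla^2(P-\Phi)(\xi)\|\le\frac12\eta^2\|\xi\|^4$ when $\|\xi\|\le5$. Averaging over sign changes gives the required evenness.

For $\Omega\ge1$, the convex polynomial $P_\Omega(\xi)=\Omega^{-d_0}P(\Omega\xi)$ has uniformly bounded coefficients. Put $\varphi(\xi)=1-(1-e^{-\|\xi\|^2})^{d_0}$ and
$$G(\xi)=\varphi(\xi)P_\Omega(\xi)+C_2\int_0^{\|\xi\|^2}(1-e^{-t})^{d_0-1}dt.$$
The norm of $\nabla^2(\varphi P_\Omega)-\varphi\nabla^2P_\Omega$ is at most a constant times $\min\{1,\|\xi\|^{2d_0-2}\}$. The Hessian of the integral is at least a positive constant times the same quantity. So $G$ is convex for $C_2$ large.

The function $G$ is a quadratic plus a finite sum of polynomials times Gaussians. Cauchy's estimates along lines give $\|\nabla^kG\|\le C_1k!$ for $k\ge2$.

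Set $\tilde\Phi(\xi)=\Omega^{d_0}G(\xi/\Omega)$. On $\|\xi\|\le5$, its Hessian differs from that of $P$ by at most a constant times $\Omega^{-d_0}\|\xi\|^4$. Taking $\Omega_0$ large completes the proof. ∎

### A.2 Proof of Lemma 5.1

Write $W_k=(h_0,\dots,h_{n-1})$ with $n=N^k-1$, and let $P_j(\lambda)=\prod_{i<j}(1-h_i\lambda)$ for $0\le\lambda\le1$.

**Step 1: Polynomial bounds.** Let $p_l=P_{N^l-1}$ and $z=R^l\lambda$. Then $p_{l+1}=p_l^N\,q(z)$, where
$$q(z)=\prod_{j=1}^{N-1}(1-a_jz),\qquad q(4\sin^2\vartheta)=\Big(\frac{\sin N\vartheta}{N\sin\vartheta}\Big)^2.$$
So $|q|\le\min\{1,1/(Rz)\}$ on $[0,4]$, and $|q|\le z^{N-1}/N^2$ for $z\ge4$. By induction, $|p_l|\le\min\{1,1/z\}$.

Once $z\ge4$, the numbers $\gamma_l=R^l\lambda|p_l|$ obey $\gamma_{l+1}\le\gamma_l^N/4$, so they decay doubly exponentially. Hence $|p_l|\le C(1+z)^{-2}$.

Call $[W_l,R^la_j]$ a *unit of level $l$*. Its polynomial is at most $\min\{1+Cz,C/z\}$ in magnitude. If $j=\sum_ld_lN^l$ in base $N$, the first $j$ steps consist of $d_l$ units of each level $l$, in decreasing order of level. Multiplying these bounds gives
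$$|P_j|\le C,\qquad|\lambda P_j|\le CR^{-l}\ \text{ if }j\ge N^l-1,\qquad|P_j-1|\le C\min\{1,s\lambda\}.\tag{A.1}$$
By symmetry, the same bounds hold for suffixes.

If $R^k\lambda\ge2$, then $|P_n|\le1/2$. Otherwise every $h_i\lambda\le1$, and $0\le P_n\le e^{-s\lambda}$. So $1-P_n^2$ is comparable to $\min\{1,s\lambda\}$.

**Step 2: Response to errors.** Let $z(j)$ count the zeros among the $k$ base-$N$ digits of $j$, and let $\nu_j=R^{z(j)}$. Note that $\nu_n=1$.

Let $\Sigma_l$ be the value of $\sum_jh_j\nu_j$ for the pattern $W_l$. Then $\Sigma_{l+1}\le(R+N-1)\Sigma_l+CR^l$, so $\Sigma_l\le C(2R)^l$. Applying this to the smallest terminal copy of some $W_l$ that contains step $j$ gives
$$\sum_{i\ge j}h_i\nu_i\le\Lambda\sum_{i\ge j}h_i.\tag{A.2}$$

Now let $0\preceq A\preceq I$, $y_0=0$ and $y_{j+1}=y_j-h_j(Ay_j+e_j)$. We claim that
$$\|e_i\|\le E\nu_i\ \text{ for all }i<j\quad\Longrightarrow\quad\|Ay_j\|\le\Lambda E\nu_j.\tag{A.3}$$
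Take $E=1$. By (A.1), the response $y$ at the end of a pattern $W_l$ has $\|y\|\le C\Sigma_l$ and $\|Ay\|\le C\sum_{l'\le l}R^{-l'}\Sigma_{l'}\le C2^l$. So a level-$l$ unit in the expansion of $j$ creates a displacement of at most $C(2R)^lR^{z'}$, where $z'$ counts the zero digits of $j$ above position $l$.

Let $l'$ be the next lower position with a nonzero digit, or $-1$ if there is none. By (A.1), this unit contributes at most $C2^lR^{z'+l-l'}$ to $\|Ay_j\|$. There are $l-l'-1$ zero digits between these positions, so the contribution is at most $C2^l\nu_j$. Summing over units proves (A.3).

**Step 3: The iterates stay close.** Write $x_0=x$, $g_j=\nabla f(x_j)$ and $\Delta_j=x_j-x_0$. Let $A_0=\nabla^2f(x_0)$ and $\mathcal T=\nabla^3f(x_0)$. We use the notation $\|v\|_A^2=\langle v,Av\rangle$ and the bound $\|v\|_A\le\sqrt s\,(\|Av\|+\|v\|/s)$.

Convexity gives $\|v\|_{A_0}^2+\mathcal T[d,v,v]+\frac12\|d\|^2\|v\|^2\ge0$ for all $d$ and $v$. Minimizing over $d$, as in Glaeser's inequality [19], and then polarizing gives
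$$\|\mathcal T[d,v]\|\le C\big(\|d\|_{A_0}\|v\|+\|d\|\,\|v\|_{A_0}\big).\tag{A.4}$$

For any $0\preceq A\preceq I$, setting $e_j=g_j-g_0-A\Delta_j$ in Step 2 gives
$$g_j=P_j(A)g_0+Ay_j+e_j.\tag{A.5}$$
First take $A=A_0$, so that $\|e_j\|\le C(\|\Delta_j\|\,\|\Delta_j\|_A+\|\Delta_j\|^3)$.

Suppose $\|e_i\|\le\nu_i\|g_0\|$ for $i<j$. Then (A.1)–(A.3) give $\|A\Delta_j\|\le\Lambda\nu_j\|g_0\|$ and $\|\Delta_j\|\le\Lambda s\|g_0\|$. The hypothesis on $s^{3/2}\|g_0\|$ then gives $\|e_j\|\le\nu_j\|g_0\|$. By induction,
$$r:=\max_j\|\Delta_j\|\le\Lambda s\|g_0\|.$$

**Step 4: Errors are controlled by $Q$.** Now let $A$ be the average Hessian on the segment $[x_0,x_n]$, so that $e_n=0$. Put $\vartheta=\tau_j/s$ and $w_j=\Delta_j-\vartheta\Delta_n$.

The Jensen gap
$$v\mapsto(1-\vartheta)f(x_0+v)+\vartheta f(x_n+v)-f(x_0+\vartheta\Delta_n+v)$$
is nonnegative, has Hessian norm at most $r^2$, and is at most $\|\Delta_n\|_A^2$ at $v=0$. So its gradient at $0$ has norm at most $Cr\|\Delta_n\|_A$. Up to sign, this gradient is one part of $e_j$. The other part is
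$$\mathcal T\big[(\vartheta-\tfrac12)\Delta_n+\tfrac12w_j,\ w_j\big]+O(r^2\|w_j\|).$$
Since $A=A_0+\frac12\mathcal T[\Delta_n]+O(r^2)$, inequality (A.4) also gives $\|v\|_{A_0}\le C(\|v\|_A+r\|v\|)$. Therefore
$$\|e_j\|\le Cr\big(\|\Delta_n\|_A+\|w_j\|_A+r\|w_j\|\big).\tag{A.6}$$

Define
$$\xi^2=\langle g_0,\min\{1,sA\}g_0\rangle,\qquad E=\max_j\frac{\|e_j\|}{\nu_j},\qquad V=\max_j\frac{\|g_j-g_0\|}{\nu_j}.$$
By (A.5), $V\le C\xi+\Lambda E$. By (A.2), $\|w_j\|\le\Lambda sV$. The identity $Aw_j=g_j-g_0-e_j-\vartheta(g_n-g_0)$ gives $\|Aw_j\|\le(2V+E)\nu_j$.

Next, $\|y_n\|\le\Lambda sE$ and $\|sAP_n(A)g_0\|\le C\xi$. Squaring (A.5) at $j=n$ shows that
$$\big|Q-\langle g_0,(I-P_n(A)^2)g_0\rangle\big|\le\Lambda(\xi E+E^2).$$
By Step 1, the inner product here is comparable to $\xi^2$. It follows that
$$\|\Delta_n\|_A^2=\langle g_n-g_0,\Delta_n\rangle\le sQ/2+\Lambda sV^2\le\Lambda s(\xi+E)^2.$$

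Substituting these estimates into (A.6) gives $E\le\Lambda r\sqrt s\,(\xi+E)$. By Step 3, enlarging $\Lambda$ in the hypothesis makes $r\sqrt s$ smaller than the reciprocal of any prescribed quantity of the form $\Lambda$. We conclude that $Q\ge c\xi^2$ and $V^2\le CQ$.

**Step 5: The two inequalities.** Let $u_j=g_j-g_n$. By (A.2), $\sum_{i\ge j}h_i\|u_i\|\le\bar V(s-\tau_j)$ for some $\bar V$ with $\bar V^2\le\Lambda Q$. Monotonicity of the gradient gives $\langle u_j,x_j-x_n\rangle\ge0$, and hence $\langle u_j,g_n\rangle\ge-\bar V\|u_j\|$. So
$$f(x_0)-f(x_n)\ge\langle g_n,x_0-x_n\rangle\ge s\|g_n\|^2-s\bar V^2.$$

Finally, sum the inequalities
$$\|x_{j+1}-y\|^2\le\|x_j-y\|^2-2h_j(f(x_j)-f(y))+h_j^2\|g_j\|^2,$$
and use $f(x_j)\ge f(x_n)+\langle g_n,x_j-x_n\rangle$. This gives the lemma's second inequality with the error term
$$\sum_jh_j^2\|u_j\|^2-2\sum_jh_j\tau_j\langle u_j,g_n\rangle\le3s^2\bar V^2\le\Lambda s^2Q.\qquad∎$$
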